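# Learning Optimal Distributionally Robust Stochastic Control from a Single Dependent Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust stochastic control protects a policy against temporal dependence in the inputs of a system. Its learning guarantees in continuous spaces, however, require independent samples from the center of the ambiguity set. We remove this requirement. The learner sees one stationary input trajectory whose conditional laws lie in a ball of unknown center and radius, and no mixing or ergodicity is assumed. Although the center is not identifiable, the learner can earn the optimal robust value of every such ball, without a curse of dimensionality. The minimax shortfall is $\widetilde\Theta(n^{-1/4})$ for Wasserstein balls. For $f_k$-divergence balls with $1<k\le2$ it is $\widetilde\Theta(n^{-1/(k'+1)})$, where $k'=k/(k-1)$, so the $\chi^2$ rate is $n^{-1/3}$. The lower bounds hold even for 1-dependent Markov inputs. If instead the data come from an adversary that observes the state, exponentially many samples in the dimension are necessary.

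## 1 Introduction

Many operational systems are described by a known recursion

$$X_{t+1}=f(X_t,A_t,W_t),$$

where $X_t$ is the state, $A_t$ is the action and $W_t$ is a random input such as demand. Distributionally robust stochastic control (DRSC) replaces the assumption of independent inputs by a weaker one: given the past, the law of $W_t$ lies in a ball around a nominal law $\mu$.

Wang, Meng, Si, Blanchet and Zhou [1] showed that the robust value can be learned in continuous state spaces at rates whose exponents do not depend on the dimension. Their data are independent draws from $\mu$. But a manager who doubts that future demands are independent has equal reason to doubt it of past demands. Under the DRSC model, the available record is itself a perturbed and dependent sequence. Many centers are consistent with the law of this sequence, so neither $\mu$ nor its robust value can be estimated.

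We ask whether a controller can nevertheless *earn* the robust value. It can, provided the inputs do not react to the controlled system. One learner competes simultaneously with all balls that contain the conditional laws of the inputs. The optimal exponents differ from those for independent data, and they separate Wasserstein from $\chi^2$ ambiguity. Table 1 summarizes the results.

**Table 1.** Rates by source of data. The first rate column is for value estimation, and the other two are for the shortfall from the robust value.

| Ambiguity set | I.i.d. from the center [1] | One exogenous trajectory | State-observing adversary |
|---|---|---|---|
| Wasserstein | $n^{-1/2}$ | $\widetilde\Theta(n^{-1/4})$ | $\Omega(1)$ unless $n=\Omega(2^d)$ |
| $f_k$, $1<k\le2$ | $n^{-1/k'}$ | $\widetilde\Theta(n^{-1/(k'+1)})$ | $\Omega(1)$ unless $n=\Omega(2^d)$ |
| $f_k$, $k>2$ | $n^{-1/2}$ | $\widetilde O(n^{-1/4})$, $\Omega(n^{-1/(k'+1)})$ | $\Omega(1)$ unless $n=\Omega(2^d)$ |

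The main difficulty is the upper bound in the second row. Competing with a cover of the possible centers gives only $n^{-1/(k'+2)}$. The improvement comes from the curvature of the divergence: the budget an adversary spends on hiding the center cannot also be spent on harming the controller. Proposition 1 makes this trade-off quantitative.

The results are statistical. The learners are not computationally efficient, and the exponent for $k>2$ is not determined.

### 1.1 Literature Review

Rates for static robust optimization with independent data appear in [2, 3]. Robust reinforcement learning usually also samples from the nominal model; see, for example, [4].

Learning from the adversary's own play, with the maximin value as the benchmark, is studied by Lim, Xu and Mannor [5], Tian et al. [6], and Appel and Kosoy [7]. Chen and Rakhlin [8] give a related framework. We take our performance criterion from this literature. The bounds in [5–7] scale with the number of states or with the Hellinger entropy of the model class. After discretization, both can be exponential in the dimension here. Online learning with distributionally constrained adversaries [9–11] uses similar data models, but competes with a given class of predictors.

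Several of our tools are borrowed. Dynamic programming on state laws is used for robust mean-field control by Laurière, Neufeld and Park [12]. Sparse approximation by sampling follows [13]. Proving worst-case bounds through minimax duality and posterior sampling follows [14, 15]. The random side information in Proposition 1 is in the spirit of the pinning lemma [16], and its random precision is the device of [17].

### Remarks on Paper Organization

Sections 2 and 3 give the model and its dynamic programming equation. Sections 4 and 5 state the upper and lower bounds. All proofs are in the appendices.

## 2 Distributionally Robust Stochastic Control Framework

The dynamics $f$, the reward $r$, the discount factor $\alpha\in(0,1)$ and the initial state $x$ are known. Write $\beta=(1-\alpha)^{-1}$ and $\psi(g)=\int g\,d\psi$.

**Definition 1 (Ambiguity sets).** For a cost $c\ge0$ with $c(w,w)=0$, the *Wasserstein ball* with center $\mu$ and radius $\delta$ consists of the laws that can be coupled with $\mu$ at expected cost at most $\delta$. For $k>1$, the *$f_k$-divergence ball* is

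$$\{\psi\ll\mu:\ \mu((d\psi/d\mu)^k)\le1+k(k-1)\delta\}.$$

The case $k=2$ is the $\chi^2$ ball. All these balls are closed under mixtures. The type of ball is fixed and known. We write $q=k'=k/(k-1)$, and put $\kappa=2$ for Wasserstein balls and $\kappa=\max(q,2)$ for divergence balls.

**Assumption 1.** The spaces $\mathbb X,\mathbb A,\mathbb W$ are compact subsets of $[0,1]^d$, and $0\le r\le1$. The functions $f,r,c$ are $L$-Lipschitz in the supremum norm, with $L\ge2$. Radii lie in $[\underline\delta,1/\underline\delta]$ for a known $\underline\delta>0$.

No stability of the dynamics or regularity of the value function is assumed. We write $a\lesssim b$, or $a=\widetilde O(b)$, if

$$a\le C\big(\beta d\,\underline\delta^{-1}\log(Ln)\big)^{C}\,b,$$

where $C$ depends at most on $k$. Covering numbers $\mathcal N(\tau,\cdot)$ are in the supremum norm.

## 3 Adversarial Models and Dynamic Programming

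### 3.1 Exogenous Inputs

A policy chooses $A_t$ from $W_0,\dots,W_{t-1}$ and a private random seed.

**Definition 2 (Exogenous adversary).** For a ball $\mathcal P$, let $\Gamma_{\rm E}(\mathcal P)$ be the set of laws of input sequences under which the conditional law of each input, given the earlier ones, lies in $\mathcal P$. The inputs are independent of the seed. The robust value is

$$v^*_{\mathcal P}(x)=\sup_\pi\inf_{Q\in\Gamma_{\rm E}(\mathcal P)}E^{\pi,Q}_x\sum_{t\ge0}\alpha^tr(X_t,A_t,W_t).$$

This class allows long memory and arbitrarily slow changes of regime.

The current-action-aware (CAA) and current-action-unaware (CAU) adversaries of [1] also observe states and past actions, and the CAA adversary observes the current action as well. Denote their robust values by $u^*_{\mathcal P}$ and $\bar u^*_{\mathcal P}$. Against a policy based on the state–action history, an exogenous process acts as a CAU adversary. Hence

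$$u^*_{\mathcal P}\le\bar u^*_{\mathcal P}\le v^*_{\mathcal P}.$$

Our upper bounds compete with the largest of these values, and our lower bounds hold for the smallest.

### 3.2 A Finite Model and Its Bellman Equation

**Lemma 1.** Let $H=\lceil\beta\log(\beta n)\rceil$. There is an $H$-period model on finite subsets of $\mathbb X,\mathbb A,\mathbb W$, each of log-cardinality $\widetilde O(1)$, with the following properties. To each ball $\mathcal P$ corresponds a ball $\mathcal P_\circ$ in the finite model, with radius in $[\underline\delta,2/\underline\delta]$, such that:

1. Rounding the inputs maps $\Gamma_{\rm E}(\mathcal P)$ into $\Gamma_{\rm E}(\mathcal P_\circ)$.
2. The finite-model robust value is at least $v^*_{\mathcal P}(x)-3/n$.
3. A finite-model policy loses at most $1/n$ when run in the original system on rounded inputs.

For the upper bounds we work in this finite model and drop the subscript. We rescale the reward in period $h$ to $r_h=\alpha^hr/\beta$, so that total rewards lie in $[0,1]$.

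Let $\rho_{\mathcal P}(g)=\min_{\psi\in\mathcal P}\psi(g)$. For a law $\sigma$ on $\mathbb X\times\mathbb A$, let $\sigma^w$ be its image under $f(\cdot,\cdot,w)$. Set $V^{\mathcal P}_H=0$, and for laws $p$ on $\mathbb X$ define

$$g^{\mathcal P}_{h,\sigma}(w)=\sigma\big(r_h(\cdot,\cdot,w)\big)+V^{\mathcal P}_{h+1}(\sigma^w),\qquad V^{\mathcal P}_h(p)=\max_{\sigma:\ \sigma_{\mathbb X}=p}\rho_{\mathcal P}(g^{\mathcal P}_{h,\sigma}).$$

Let $\mathcal G_{\mathcal P}$ be the class of all $g^{\mathcal P}_{h,\sigma}$. The policy $\pi^{\mathcal P}$ tracks the law of its state given the inputs, selects a maximizer $\sigma_h$, and draws $A_h$ from $\sigma_h(\cdot\mid X_h)$. We identify $x$ with the point mass at $x$.

**Lemma 2.** The finite-model robust value is $V_0^{\mathcal P}(x)$. For every input sequence, the reward of $\pi^{\mathcal P}$, averaged over its seed, equals

$$V^{\mathcal P}_0(x)+\sum_{h<H}\big[g^{\mathcal P}_{h,\sigma_h}(W_h)-\rho_{\mathcal P}(g^{\mathcal P}_{h,\sigma_h})\big].\tag{3.1}$$

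Moreover, $\log\mathcal N(\tau,\mathcal G_{\mathcal P})\lesssim\tau^{-2}$ for $0<\tau\le1$.

## 4 Learning from Dependent Data: Statistical Complexity Upper Bounds

### 4.1 Data, Learning Objective, and Learner

The inputs $(W_t)_{t\ge-n}$ form a stationary process. The learner observes $W_{-n},\dots,W_{-1}$, selects a policy $\hat\pi$, and runs it on $W_0,W_1,\dots$. The *minimax shortfall* is

$$\mathfrak R_n=\inf_{\hat\pi}\ \sup_{\mathcal P}\ \sup_{\substack{Q\in\Gamma_{\rm E}(\mathcal P)\\ \text{stationary}}}\Big\{v^*_{\mathcal P}(x)-E\sum_{t\ge0}\alpha^tr(X_t,A_t,W_t)\Big\}.$$

The first supremum is over all centers and all radii allowed by Assumption 1. The expectation is over the data, the future inputs and the learner's randomness.

Our learners come from a *block game*. Split $T=H\lceil n/H\rceil$ inputs into blocks of length $H$. Before each block, a player who has seen the earlier blocks picks a policy, which is run from $x$ on that block. An *environment* is a pair $e=(\mathcal P,Q)$ with $Q\in\Gamma_{\rm E}(\mathcal P)$, not necessarily stationary. The player's shortfall is $V_0^{\mathcal P}(x)$ minus its expected average reward per block.

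A player defines a learner as follows. Draw a block index $i$ uniformly, show the player the last $(i-1)H$ observations, and deploy its next policy. By stationarity, this policy's expected reward is the player's expected average reward. By Lemma 1, $\mathfrak R_n$ is at most $4/n$ plus $\beta$ times the player's worst-case shortfall.

### 4.2 A Bound for All Balls

Let $\Theta_m$ be the set of balls whose center is an empirical measure on $m$ points and whose radius lies on a fixed grid of mesh $1/n$ in $[\underline\delta,2/\underline\delta]$. Then $\log|\Theta_m|\lesssim m$.

**Lemma 3.** For every $m\le n$ and every ball $\mathcal P$, some $\theta\in\Theta_m$ satisfies

$$\max_h\|V_h^\theta-V_h^{\mathcal P}\|_\infty+\sup_{g\in\mathcal G_\theta}|\rho_\theta(g)-\rho_{\mathcal P}(g)|\lesssim m^{-1/\kappa}.$$

**Theorem 1 (All balls).** Under Assumption 1, $\mathfrak R_n=\widetilde O(n^{-1/(\kappa+2)})$. In particular, $\mathfrak R_n=\widetilde O(n^{-1/4})$ for Wasserstein balls and for $f_k$-divergence balls with $k\ge2$.

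The learner runs exponential weights over the policies $\pi^\theta$, $\theta\in\Theta_m$.

### 4.3 The Sharp Bound for Divergence Balls

**Theorem 2 ($f_k$-divergence balls).** Under Assumption 1, if $1<k\le2$, then

$$\mathfrak R_n=\widetilde O\big(n^{-1/(k'+1)}\big).$$

To describe the main step, put $c_k=(1+k(k-1)\delta)^{1/k}$, $\nu=c_k^q\mu$ and $\|u\|_\nu=\nu(u^q)^{1/q}$. The ball consists of the laws $\psi\ll\nu$ with

$$\nu\big((d\psi/d\nu)^k\big)\le1.\tag{4.1}$$

For every $k>1$ and $0\le g\le1$, the dual formula [2, Lemma 1] gives

$$\rho_{\mathcal P}(g)=\max_{0\le\eta\le\eta_\vee}\big\{\eta-\|(\eta-g)_+\|_\nu\big\}.\tag{4.2}$$

Here $\eta_\vee\lesssim1$ is the largest value of $c_k/(c_k-1)$ over the allowed radii. The objective vanishes at $\eta=0$ and is negative outside $[0,\eta_\vee]$.

The next result says that the Bayesian forecast of the next input nearly belongs to the unknown ball, as far as the relevant test functions can tell.

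**Proposition 1.** Let $q\ge2$ and $\epsilon=T^{-1/(q+1)}$. Draw the environment $e$, and hence $\nu$, from a finitely supported prior. Let $\bar\psi_t$ be the conditional law of $W_t$ given only $W_{<t}$. Let $\mathcal U\ni0$ be a fixed compact class of functions $\mathbb W\to[0,1]$ with $\log\mathcal N(\tau,\mathcal U)\lesssim\tau^{-q}$ for $\epsilon\le\tau\le1$. Then

$$E\sum_{t=1}^TR_t\lesssim\epsilon T,\qquad\text{where }R_t=\max_{u\in\mathcal U}\big\{\bar\psi_t(u)-\|u\|_\nu\big\}.$$

*Remark.* Stationarity is used only to turn a player into a learner. Both theorems bound the shortfall in the block game for nonstationary inputs as well.

## 5 Learning from Dependent Data: Minimax Lower Bounds

The following bounds hold when the radius is known and $v^*_{\mathcal P}$ is replaced by the smaller value $u^*_{\mathcal P}$. The constants $C>0$ depend at most on $k$.

**Theorem 3 (Wasserstein balls).** Let $c(w,w')=\|w-w'\|_s^p$, with $1\le s\le\infty$ and $p>0$, and let $\delta=1/20$. For all large $n$, there is an instance with spaces in $\{0,1\}^d$, $d=O(\log n)$, for which

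$$\mathfrak R_n\ge C\alpha(n\log n)^{-1/4}.$$

**Theorem 4 ($f_k$-divergence balls).** Let $k>1$ and $\delta=1/(400k)$. For all large $n$, there is an instance with spaces in $\{0,1\}^d$, $d=O(\log n)$, for which

$$\mathfrak R_n\ge C\alpha\,n^{-1/(k'+1)}.$$

*Remark.* The inputs in both constructions are stationary 1-dependent Markov chains, so the slower rates are not caused by slow mixing. On these instances the factors hidden in Theorems 1 and 2 are polylogarithmic in $n$. This is the meaning of $\widetilde\Theta$ in Table 1: no bound polynomial in $d$ and $\log L$ has a better exponent.

Finally, suppose the data are generated by an adversary of the kind considered in [1]. In each of $n$ adaptive queries, the learner names a state and an action and observes the input drawn there. Its policy is then deployed against the same adversary.

**Theorem 5 (State-observing adversaries).** For each type of ball in Theorems 3 and 4, there is a radius $\delta>0$ with the following property. For every $d$ there is an instance with spaces in $\{0,1\}^{d+1}$ on which any learner with $n+1\le C2^d$ falls short of $u^*_{\mathcal P}(x)$ by at least $C\alpha$, for some center and some stationary Markov CAU adversary.

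Thus the absence of a curse of dimensionality in [1] survives dependent data when the inputs are exogenous, and can fail when they react to the state.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 1

Take $\Delta$-nets of the three spaces, with $\Delta=\underline\delta/(n\beta H(2L)^{H+1})$, and round $x$ and $f$ to the state net. The log-cardinalities are $O(d\log(1/\Delta))=\widetilde O(1)$.

Drive the two models by actions and inputs that differ by at most $\Delta$. By induction, their states in period $h$ differ by at most $(2L)^h\Delta$, so their $H$-period rewards differ by at most $1/n$. Later rewards total at most $\beta\alpha^H\le1/n$ and are nonnegative. This proves property 3.

Center $\mathcal P_\circ$ at the rounded center. Give it radius $\delta$ in the divergence case and $\delta+L\Delta$ in the Wasserstein case. Rounding maps $\mathcal P$ into $\mathcal P_\circ$, by data processing or by the Lipschitz property of $c$. Closure under mixtures gives property 1.

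Conversely, a controller facing a process in $\Gamma_{\rm E}(\mathcal P_\circ)$ can simulate one in $\Gamma_{\rm E}(\mathcal P)$.

- In the divergence case, it replaces each input by a draw from $\mu$ conditioned on that input's cell. This preserves the divergence.
- In the Wasserstein case, each conditional law is within cost $\delta+2L\Delta$ of $\mu$. The controller replaces the input by a draw from $\mu$ with probability $2L\Delta/\delta$, which reduces the cost to at most $\delta$. Some replacement occurs in the first $H$ periods with probability at most $1/(\beta n)$.

Feed the simulated inputs to a nearly optimal policy of the original model and round its actions. The three errors total at most $3/n$, which proves property 2. ∎

### A.2 Proof of Lemma 2

Start any policy in period $h_0$ from a state with law $p$. Let $\sigma_h$ be the law of $(X_h,A_h)$ given the inputs, and let $p_h$ be its state marginal. Both depend only on inputs before period $h$. By telescoping, the expected reward given the inputs is

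$$V_{h_0}(p)+\sum_{h\ge h_0}\big[g_{h,\sigma_h}(W_h)-V_h(p_h)\big].$$

We have $V_h(p_h)\ge\rho(g_{h,\sigma_h})$, with equality for $\pi^{\mathcal P}$. This gives (3.1) and shows that $\pi^{\mathcal P}$ guarantees $V_{h_0}(p)$. An adversary that attains each $\rho(g_{h,\sigma_h})$ holds any given policy to this amount. So $V_h(p)$ is the maximin value.

The admissible input laws form a compact convex set. The minimax theorem therefore also gives $V_h(p)=\min_Qp(J_Q)$, where $J_Q(x')\in[0,1]$ is the best reward from state $x'$ against $Q$.

Let $\hat p$ be the empirical measure of $M$ independent draws from $p$. Fix a policy that is optimal for $p$, and apply Hoeffding's inequality to its reward on each of the at most $|\mathbb W|^H$ input sequences. This bounds $V_h(\hat p)$ from below. Applying the same inequality to $J_Q$, for a $Q$ that is optimal for $p$, bounds it from above. Hence

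$$P\big(|V_h(\hat p)-V_h(p)|>\tau/2\big)\le(|\mathbb W|^H+1)e^{-M\tau^2/2}.$$

Now let $\hat\sigma$ be the empirical measure of $M$ draws from $\sigma$. For each $w$, $\hat\sigma^w$ is an empirical measure of $\sigma^w$. Apply the last display, and Hoeffding's inequality for the reward term, with a union bound over $w$. For some $M\lesssim\tau^{-2}$, we obtain $\|g_{h,\hat\sigma}-g_{h,\sigma}\|_\infty\le\tau$ with positive probability. There are at most $H(|\mathbb X||\mathbb A|)^M$ pairs $(h,\hat\sigma)$. ∎

## Appendix B. Proofs for Section 4

We may assume that $n$ exceeds any fixed quantity that is $\widetilde O(1)$, since otherwise the theorems and Proposition 1 are trivial. In particular, $n\le T\le2n$.

### B.1 Auxiliary Results

The first lemma is a standard self-normalized bound [18, 19].

**Lemma 4.** Let $(D_t)$ be at most $2n$ martingale differences, bounded by a fixed power of $n$. Let $\Sigma=\sum_t(D_t^2+E[D_t^2\mid\text{past}])$. With probability at least $1-\eta$,

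$$\Big(\sum_tD_t\Big)^2\le C\log(n/\eta)\,(\Sigma+n^{-2}).$$

If the $D_t$ are conditionally symmetric, the same holds with $\Sigma=\sum_tD_t^2$.

*Proof.* The inequalities $e^{y-y^2/2}\le1+y+y^2/2$ and $\cosh y\le e^{y^2/2}$ give $E\exp(\vartheta\sum D_t-\vartheta^2\Sigma/2)\le1$ in the respective cases. Take a union bound over $\vartheta=\pm2^i\sqrt{\log(n/\eta)}$ with $|i|=O(\log n)$, and choose the best $\vartheta$. ∎

**Lemma 5.** Let $P_t$ be the conditional law of $W_t$ given $W_{<t}$. For each $z$ in a set of size $e^B$, let $\phi_t^z:\mathbb W\to[-1,1]$ be determined by $W_{<t}$. For any random index $Z$ and any $\vartheta\in(0,1]$,

$$E\sum_t\big[P_t(\phi_t^Z)-\phi_t^Z(W_t)\big]\le\vartheta E\sum_tP_t\big((\phi_t^Z)^2\big)+B/\vartheta.$$

*Proof.* Put $F_z=\sum_t[\vartheta P_t(\phi_t^z)-\vartheta\phi_t^z(W_t)-\vartheta^2P_t((\phi_t^z)^2)]$. Since $e^{-y}\le1-y+y^2$ on $[-1,1]$, we have $Ee^{F_z}\le1$. Hence $E\max_zF_z\le B$. ∎

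We also use the following bound, valid for $y\ge0$:

$$y^k-ky+k-1\ge(k-1)(y\log y-y+1)\ge(k-1)(1-\sqrt y)^2.\tag{B.1}$$

**Lower chains.** Let $\mathcal U$ be a class of $[0,1]$-valued functions, and put $\tau_j=2^{-j}$. For $u\in\mathcal U$, let $\tilde u^j$ be a nearest point of a minimal $\tau_j$-net. Define $u^0=0$ and $u^j=\max(u^{j-1},\tilde u^j-\tau_j)$. Then

$$u-2\tau_j\le u^j\le u,\qquad0\le u^j-u^{j-1}\le4\tau_j.$$

If $\log\mathcal N(\tau,\mathcal U)\lesssim\tau^{-p}$ for $\tau\ge\tau_j$, then $(u^1,\dots,u^j)$ takes $\exp(\widetilde O(\tau_j^{-p}))$ values.

### B.2 Proof of Lemma 3

Let $\hat\mu$ be the empirical measure of $m$ independent draws from $\mu$, and let $\widehat{\mathcal P}$ be the ball of radius $\delta$ around it. We first show that, with positive probability,

$$\sup_{g\in\mathcal G_{\mathcal P}}|\rho_{\widehat{\mathcal P}}(g)-\rho_{\mathcal P}(g)|\lesssim m^{-1/\kappa}.\tag{B.2}$$

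For Wasserstein balls we argue as in [1, 3]. Linear programming duality gives

$$\rho_{\mathcal P}(g)=\max_{0\le\lambda\le1/\delta}\{\mu(g_\lambda)-\lambda\delta\},\qquad g_\lambda(w)=\min_y\{g(y)+\lambda c(y,w)\}\in[0,1].$$

By Lemma 2, the functions $g_\lambda$ have entropy $\widetilde O(\tau^{-2})$ at scale $\tau$. Dudley's integral, truncated at $m^{-1/2}$, gives (B.2).

For divergence balls, consider the functions $u=(\eta-g)_+/\eta_\vee$ with $g\in\mathcal G_{\mathcal P}$ and $0\le\eta\le\eta_\vee$. They also have entropy $\widetilde O(\tau^{-2})$. Their lower chains satisfy $0\le(u^j)^q-(u^{j-1})^q\le4q\tau_ju^{q-1}$. Apply Lemma 4 to all these differences for $j\le\lceil\log_2n\rceil$, with a union bound, and sum over $j$. With positive probability, for all $u$,

$$|(\hat\mu-\mu)(u^q)|\lesssim\sqrt{(\hat\mu+\mu)(u^{2q-2})/m}+1/m.$$

Put $a=\max\{\mu(u^q),\hat\mu(u^q)\}$, so that $(\hat\mu+\mu)(u^{2q-2})\le2a^{\min(1,\,2-2/q)}$. The $q$-th roots of $\mu(u^q)$ and $\hat\mu(u^q)$ differ by at most

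$$\min\{a^{1/q},\ a^{1/q-1}|(\hat\mu-\mu)(u^q)|\}.$$

Use the first term if $a\le1/m$ and the second otherwise. The result is $\widetilde O(m^{-1/\kappa})$, and (4.2) gives (B.2).

Mixing with the center shows that changing the radius by $1/n$ changes $\rho(g)$ by at most $1/(n\underline\delta)$. So (B.2) holds for some $\theta\in\Theta_m$ in place of $\widehat{\mathcal P}$. Each $\rho$ is 1-Lipschitz in the supremum norm, and backward induction gives $\|V_h^\theta-V_h^{\mathcal P}\|_\infty\lesssim m^{-1/\kappa}$. The same bound holds for $\|g^\theta_{h,\sigma}-g^{\mathcal P}_{h,\sigma}\|_\infty$, which transfers (B.2) to $\mathcal G_\theta$. ∎

### B.3 Proof of Theorem 1

After each block, the player can compute the seed-averaged reward of every $\pi^\theta$. On every input sequence, exponential weights earns an expected average reward within $\sqrt{H\log|\Theta_m|/(2T)}$ of the best of these policies [20, Theorem 2.2].

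Take $\theta$ from Lemma 3. Every conditional input law lies in $\mathcal P$, so (3.1) shows that $\pi^\theta$ earns at least $V_0^{\mathcal P}(x)-\widetilde O(m^{-1/\kappa})$ in expectation in each block. The shortfall is therefore $\widetilde O(m^{-1/\kappa}+\sqrt{m/n})$. Choose $m=\lceil n^{\kappa/(\kappa+2)}\rceil$. ∎

### B.4 Proof of Theorem 2

The player has finitely many pure strategies. By the minimax theorem, it suffices to bound the Bayes shortfall uniformly over finitely supported priors on environments. Fix such a prior. Put $m=\lceil n^{q/(q+1)}\rceil$, and let $\theta=\theta(e)\in\Theta_m$ be given by Lemma 3.

Let $\mathcal U$ be the closure of the class of all $(\eta-g)_+/\eta_\vee$ with $0\le\eta\le\eta_\vee$ and $g\in\bigcup_{\mathcal P}\mathcal G_{\mathcal P}$. For $\tau\ge\epsilon$, apply Lemma 3 with $\widetilde O(\tau^{-q})\le n$ points, and then Lemma 2 to each ball in the resulting set. This gives $\log\mathcal N(\tau,\mathcal U)\lesssim\tau^{-q}$, so Proposition 1 applies.

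Before block $i$, the player draws $\theta_i$ from the posterior of $\theta$ and runs $\pi^{\theta_i}$. For $\theta'\in\Theta_m$ and a time $t$ in this block, let $g_t^{\theta'}$ be the corresponding function in (3.1) for $\pi^{\theta'}$. It is determined by $\theta'$ and $W_{<t}$. Put

$$Y_t(\theta')=\big[\rho_{\theta'}(g_t^{\theta'})-\bar\psi_t(g_t^{\theta'})\big]_+\in[0,1].$$

Given $(\theta_i,W_{<t})$, the input $W_t$ has law $\bar\psi_t$. Also, $\theta_i$ has the same law as $\theta$. By (3.1), the expected reward in the block is at least $EV_0^\theta(x)-\sum_tEY_t(\theta_i)$.

Let $P$ be the joint law of $\theta$ and the first $i$ blocks, and let $P'$ be that of $\theta_i$ and these blocks. Then $\mathrm{KL}(P\|P')$ is the mutual information $\mathcal I_i$ between $\theta$ and block $i$, given the earlier blocks. We have $P'\le2P+2(\sqrt P-\sqrt{P'})^2$ and $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$. Therefore

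$$EY_t(\theta_i)\le2EY_t(\theta)+2\mathcal I_i,\qquad\sum_i\mathcal I_i\le\log|\Theta_m|\lesssim m.$$

Finally, Lemma 3, formula (4.2) and $\eta-g\le(\eta-g)_+$ give $Y_t(\theta)\le\widetilde O(m^{-1/q})+\eta_\vee R_t$. The Bayes shortfall is thus

$$\widetilde O\Big(m^{-1/q}+\frac mT+\frac1TE\sum_tR_t\Big)=\widetilde O\big(n^{-1/(q+1)}\big).\qquad∎$$

### B.5 Proof of Proposition 1

Let $\psi_t$ be the conditional law of $W_t$ given $(e,W_{<t})$. It satisfies (4.1).

We occasionally reveal the maximizer of $R_t$ to an observer, and compare it with a draw from the observer's posterior. The comparison produces a martingale error and a negative curvature term. We then show that the curvature term absorbs the error.

**Step 1: Restriction to one scale.** Let $u_t$ attain $R_t$. Since $R_t\ge0$, we have $\|u_t\|_\nu\le1$. Let $\lambda_t$ be the least positive multiple of $\epsilon$ that is at least $\|u_t\|_\nu$.

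Fix $\ell\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\ell\le2$. Reset $(u_t,\lambda_t,R_t)$ to zero whenever $\lambda_t\notin[\ell,2\ell)$, and use the convention $0/0=0$. There are $O(\log n)$ scales, so it suffices to show that $\mathcal R:=E\sum_tR_t\lesssim\epsilon T$ after this reset. Note that $\bar\psi_t(u_t)\le R_t+2\ell$.

Put $\gamma=\epsilon^2/\ell\le\epsilon$ and $\Phi=(\ell/\epsilon)^{q-2}\ge1$. Then

$$\gamma\epsilon^q\le1/T,\qquad\frac{\Phi}{\gamma\ell^{q-1}}=\epsilon T,\qquad\gamma^2\ell^{q-1}T\le\Phi.\tag{B.3}$$

Choose $J$ with $\epsilon\le\tau_J<2\epsilon$. For $u\in\mathcal U$, freeze its lower chain at each point $w$ from the first index $j$ with $\epsilon u^j(w)\ge8\ell\tau_j$. Call the frozen chain $v^0\le\dots\le v^J$, and put $v=v^J$. The function $v^j$ is determined by $(u^1,\dots,u^j)$, and

$$0\le u-v\le4\epsilon+\frac{\epsilon}{4\ell}u.$$

Define

$$\Delta_j(u)=(v^j)^q-(v^{j-1})^q,\qquad G(u)=\sum_{j=1}^J\tau_j^q\,\mathbf 1\{v^j\ge2\tau_j\}.$$

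Where $\Delta_j\ne0$, the chain was not frozen at $j-1$, so $v^j\le20\ell\tau_j/\epsilon$. Also $\Delta_j\le4q\tau_j(v^j)^{q-1}$. Since $v-2\tau_j\le v^j\le v$, the indicator in $G$ is one if $v\ge4\tau_j$ and zero if $v<2\tau_j$. It follows that

$$\sum_j\Delta_j=v^q,\qquad\tau_j^{-q}\Delta_j^2\le C\Phi v^q,\qquad G\le v^q\le8^q(G+\epsilon^q).\tag{B.4}$$

Write $v_t$ for the function $v$ associated with $u_t$. Then

$$\bar\psi_t(u_t-v_t)\le R_t/4+5\epsilon,\qquad\frac{\nu(v_t^q)}{q\lambda_t^{q-1}}+\frac{\lambda_t}k\le\|u_t\|_\nu+\epsilon.$$

Consequently,

$$\tfrac34R_t\le\bar\psi_t(v_t)-\frac{\nu(v_t^q)}{q\lambda_t^{q-1}}-\frac{\lambda_t}k+6\epsilon.\tag{B.5}$$

**Step 2: Messages and posterior copies.** Independently of everything else, draw independent levels $j_t$ with $P(j_t=j)=\gamma\tau_j^q$ for $1\le j\le J$, and $j_t=0$ otherwise. The *message* at time $t$ is

$$Z_t=(j_t,\lambda_t,u_t^1,\dots,u_t^{j_t})$$

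if $j_t\ge1$, and is blank otherwise.

Recursively, let $\mathcal H_t=\sigma(W_s,Z_s,u_s',\lambda_s':s<t)$. Using a fresh independent seed, draw a *copy* $(u_t',\lambda_t')$ from the conditional law of $(u_t,\lambda_t)$ given $\mathcal H_t$. Define $v_t'$, $Z_t'$ and $G_t'=G(u_t')$ from the copy, using the same level $j_t$. Given $\mathcal H_t$, the original and the copy are independent and identically distributed, and $j_t$ is independent of both.

Given all the levels, the list $\mathbf Z=(Z_t,Z_t')_{t\le T}$ ranges over a set of size $e^B$, where

$$EB\lesssim T\sum_j\gamma\tau_j^q\,\tau_j^{-q}\lesssim\gamma T.$$

Fix the levels, the seeds and a value of $\mathbf Z$. The recursion then makes $(u_t',\lambda_t')$ a function of $W_{<t}$, which we set to zero on impossible histories. Thus Lemma 5 applies, with index $\mathbf Z$, to any functions $\phi_t$ determined by $(u_t',\lambda_t',\mathbf Z)$. It applies with $P_t=\bar\psi_t$, and after conditioning on $e$ it also applies with $P_t=\psi_t$.

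**Step 3: The curvature term.** Since $\bar\psi_t$ is $\mathcal H_t$-measurable, $E\bar\psi_t(v_t)=E\bar\psi_t(v_t')$. Likewise $E\lambda_t=E\lambda_t'$. The copy depends only on $e$, $W_{<t}$, the levels and the seeds, so $Ev_t'(W_t)=E\psi_t(v_t')$. Lemma 5 with $\vartheta=\epsilon/(4\ell)\le1/4$ now gives

$$E\sum_t\big[\bar\psi_t(v_t)-\psi_t(v_t')\big]\le\vartheta(\mathcal R+2\ell T)+\frac{EB}\vartheta\le\frac{\mathcal R}4+\widetilde O(\epsilon T).\tag{B.6}$$

For a sequence of random variables $(F_t)$, abbreviate $\langle F\rangle=\gamma E\sum_tF_t$. Define measures on $\mathbb W$, and their total squared Hellinger distance, by

$$a_t=(v_t')^q\,\nu,\qquad b_t=(\lambda_t')^{q-1}v_t'\,\psi_t,\qquad S=\Big\langle\sum_w\big(\sqrt{a(w)}-\sqrt{b(w)}\big)^2\Big\rangle.$$

By homogeneity, (B.1) strengthens Young's inequality to

$$\frac{y^q}q+\frac{z^k}k-yz\ge\frac1q\big(\sqrt{y^q}-\sqrt{yz}\big)^2,\qquad y,z\ge0.$$

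Take $y=v_t'/\lambda_t'$ and $z=d\psi_t/d\nu$, integrate against $\lambda_t'\nu$, and use (4.1). This gives

$$\psi_t(v_t')-\frac{\nu((v_t')^q)}{q(\lambda_t')^{q-1}}-\frac{\lambda_t'}k\le-\frac1{q(2\ell)^{q-1}}\sum_w\big(\sqrt{a_t(w)}-\sqrt{b_t(w)}\big)^2.\tag{B.7}$$

Define a function $D_t$ on $\mathbb W$ by $D_t=0$ if $j_t=0$, and otherwise, with $j=j_t$,

$$D_t=\frac{\ell^{q-1}}{\tau_j^q}\left[\frac{\Delta_j(u_t')}{(\lambda_t')^{q-1}}-\frac{\Delta_j(u_t)}{\lambda_t^{q-1}}\right].$$

Its average over $j_t$ is $\gamma\ell^{q-1}[(v_t')^q/(\lambda_t')^{q-1}-v_t^q/\lambda_t^{q-1}]$. Combining (B.5)–(B.7), we obtain

$$\tfrac12\mathcal R\le\widetilde O(\epsilon T)+\frac1{q\gamma\ell^{q-1}}\Big(E\sum_t\nu(D_t)-2^{1-q}S\Big).$$

By (B.3), it remains to prove

$$E\sum_t\nu(D_t)\le2^{1-q}S+\widetilde O(\Phi).\tag{B.8}$$

**Step 4: Counting messages at each input value.** All functions in this step are evaluated at a point $w$. Let $I_t=\mathbf 1\{j_t\ge1,\ v_t^{j_t}\ge2\tau_{j_t}\}$, and define $I_t'$ from the copy in the same way. For a number $N_*\in[1,n\Phi]$ to be chosen, put

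$$N_t=N_*+\tfrac12\sum_{s<t}(I_s+I_s'),\qquad\widehat N_t=\gamma\sum_{s<t}G_s',\qquad\xi_s=\sum_{t>s}\frac{D_t}{N_t}.$$

The functions $D_t$, $N_t$ and $\xi_s$ are determined by $\mathbf Z$. Exchanging the order of summation gives

$$\sum_tD_t=\sum_t\Big(1-\frac{\widehat N_t}{N_t}\Big)D_t+\gamma\sum_sG_s'\xi_s.\tag{B.9}$$

Let $\mathcal K_t$ be generated by $\mathcal H_t$, the environment, all inputs and $(u_t',\lambda_t')$. These $\sigma$-fields increase, and $j_t$ is independent of $\mathcal K_t$. Hence

$$E[N_{t+1}-N_t\mid\mathcal K_t]=\tfrac\gamma2\big(G(u_t)+G_t'\big).$$

By (B.3) and (B.4),

$$E[D_t^2\mid\mathcal K_t]\lesssim\Phi\big(E[N_{t+1}-N_t\mid\mathcal K_t]+1/T\big).$$

The increments of $N$ lie in $[0,1]$, and $N\ge1$. So, on every path,

$$\sum_t\frac{N_{t+1}-N_t+1/T}{N_t}\lesssim1,\qquad\sum_{t>s}\frac{N_{t+1}-N_t+1/T}{N_t^2}\le\frac3{N_s}.$$

It follows that

$$E\Big[\sum_t\frac{\gamma G_t'}{N_t}\,\Big|\,e\Big]\lesssim1,\qquad E\Big[\sum_t\frac{D_t^2}{N_t}\,\Big|\,e\Big]\lesssim\Phi,\qquad E\Big[\sum_{t>s}\frac{D_t^2}{N_t^2}\,\Big|\,\mathcal K_s\Big]\lesssim\frac\Phi{N_s}.\tag{B.10}$$

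We next apply Lemma 4 in the smaller filtration $(\mathcal H_t)$, with a union bound over $w$ and over times. All quantities are bounded by fixed powers of $n$. We may therefore choose the failure probability so small that its contribution to each expectation below is at most $n^{-2}$.

The processes $N_t-N_*$ and $\widehat N_t$ have increments in $[0,1]$. By exchangeability of the original and the copy, they have the same $(\mathcal H_t)$-compensator $\Pi_t$. Lemma 4 gives

$$(N_t-N_*-\Pi_t)^2\lesssim N_t+\Pi_t,\qquad(\widehat N_t-\Pi_t)^2\lesssim\widehat N_t+\Pi_t+1.$$

These imply $\Pi_t\lesssim N_t$, then $\widehat N_t\lesssim N_t$, and then $(N_t-N_*-\widehat N_t)^2\lesssim N_t$. Thus $(1-\widehat N_t/N_t)^2\lesssim N_*/N_t$.

Each $D_t$ is symmetric given $\mathcal H_t$ and is $\mathcal H_{t+1}$-measurable. The symmetric case of Lemma 4 gives

$$\Big(\sum_t\Big(1-\frac{\widehat N_t}{N_t}\Big)D_t\Big)^2\lesssim N_*\sum_t\frac{D_t^2}{N_t}+1,\qquad\xi_s^2\lesssim\sum_{t>s}\frac{D_t^2}{N_t^2}+n^{-2}.$$

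By (B.10) and the Cauchy–Schwarz inequality, the first sum in (B.9) contributes $\widetilde O(\sqrt{N_*\Phi})$ to (B.8).

Also $n^{-2}\le\Phi/N_s$. So for every $\mathcal K_s$-measurable measure $\mathfrak m$ on $\mathbb W$ of mass $\widetilde O(1)$,

$$E\,\mathfrak m(\xi_s^2)\le\Lambda\Phi\,E\,\mathfrak m(1/N_s)+n^{-2},\tag{B.11}$$

where $1\le\Lambda\lesssim1$ does not depend on $N_*$. We now set $\iota=2^{1-q}/6$ and $N_*=\Lambda\Phi/\iota^2$. The first sum in (B.9) then contributes $\widetilde O(\Phi)$.

**Step 5: Replacing the unknown center by the data.** Put $\omega_s=G_s'/(v_s')^q\in[0,1]$ and $\zeta_s=\omega_s\xi_s$. The second sum in (B.9) contributes $\langle a(\zeta)\rangle$ to (B.8).

Let $\hat b_s$ be the measure with mass $(\lambda_s')^{q-1}v_s'(W_s)$ at the point $W_s$. Let $\bar\zeta_s$ be $\zeta_s$ clipped to $[-\iota,\iota]$, so that $|\zeta_s-\bar\zeta_s|\le\zeta_s^2/\iota$. We first prove

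$$\langle a(\zeta^2)\rangle\lesssim\Phi,\qquad\langle b(\bar\zeta^2)\rangle\le2\iota^2S+\widetilde O(\Phi),\qquad\langle\hat b(\zeta^2)\rangle\le2\iota^2S+\widetilde O(\Phi).\tag{B.12}$$

By (B.10), $\langle a(\omega/N)\rangle\lesssim1$. The first bound follows from $\zeta_s^2\le\omega_s\xi_s^2$ and (B.11) with $\mathfrak m=\omega_sa_s$.

The pointwise inequality $b\le2a+2(\sqrt a-\sqrt b)^2$ and $\bar\zeta^2\le\iota^2$ give the second bound.

For the third, apply (B.11) with $\mathfrak m=\omega_s\hat b_s$. The functions $\omega_s$ and $N_s$ and the copy depend only on $e$, $W_{<s}$, the levels and the seeds. Hence $E\hat b_s(\omega_s/N_s)=Eb_s(\omega_s/N_s)$, and

$$\langle\hat b(\zeta^2)\rangle\le\Lambda\Phi\langle b(\omega/N)\rangle+1\le2\Lambda\Phi\big(\langle a(\omega/N)\rangle+S/N_*\big)+1.$$

This proves (B.12). Now decompose

$$a(\zeta)=a(\zeta-\bar\zeta)+(a-b)(\bar\zeta)+(b-\hat b)(\bar\zeta)+\hat b(\bar\zeta-\zeta)+\hat b(\zeta),$$

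and bound the five terms using (B.12).

1. We have $\langle a(\zeta-\bar\zeta)\rangle\le\langle a(\zeta^2)\rangle/\iota\lesssim\Phi$.
2. Factoring $a-b=(\sqrt a-\sqrt b)(\sqrt a+\sqrt b)$ gives
$$\langle(a-b)(\bar\zeta)\rangle\le\iota S+\frac{\langle(a+b)(\bar\zeta^2)\rangle}{2\iota}\le2\iota S+\widetilde O(\Phi).$$
3. Apply Lemma 5 with $P_s=\psi_s$, $\vartheta=1$ and $\phi_s=(\lambda_s'/(2\ell))^{q-1}v_s'\bar\zeta_s$, as justified in Step 2. By (B.3),
$$\langle(b-\hat b)(\bar\zeta)\rangle\le\langle b(\bar\zeta^2)\rangle+\gamma(2\ell)^{q-1}EB\le2\iota S+\widetilde O(\Phi).$$
4. We have $\langle\hat b(\bar\zeta-\zeta)\rangle\le\langle\hat b(\zeta^2)\rangle/\iota\le2\iota S+\widetilde O(\Phi)$.
5. We have $\langle\hat b(\zeta)\rangle=0$, because $\omega_s\hat b_s$ is $\mathcal H_{s+1}$-measurable and $E[\xi_s\mid\mathcal H_{s+1}]=0$.

The total is at most $6\iota S+\widetilde O(\Phi)=2^{1-q}S+\widetilde O(\Phi)$. This proves (B.8) and the proposition. ∎

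## Appendix C. Proofs for Section 5

Let $\mathbb Y$ be a binary cube with $K$ points, and let $\chi_x(y)=(-1)^{x\cdot y}$. These functions are orthonormal under the uniform law. All finite sets below are coded by bits, and a sign is coded by one bit. In this appendix $x$ denotes an element of $\mathbb Y$.

### C.1 A Common Construction for Theorems 3 and 4

Inputs are pairs $w=(y,z)$ with $y\in\mathbb Y$. The system moves from its initial state to the state $y_0$. There the controller takes an action $A_1\in\{0,1\}$ and receives a reward, after which the system is absorbed. All other rewards are zero.

An environment is indexed by $\sigma\in\{\pm1\}^{\mathbb Y}$. The $y_t$ are independent and uniform. Given all of them, the $z_t$ are independent, and the law of $z_t$ is determined by $(y_{t-1},y_t,\sigma_{y_{t-1}})$. This is a stationary 1-dependent Markov chain. Write $\psi_x$ for its transition law when $y_{t-1}=x$.

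In each construction, action 0 earns $1/2$, and action 1 in state $x$ earns $1/2+\epsilon\sigma_x/4$ on average under $\psi_x$. We will verify two further properties.

- **(a)** For at least 99% of the vectors $\sigma$, there is a ball of radius $\delta$ containing every $\psi_x$. Under any law in this ball, $y$ is within total variation $1/20$ of uniform, and action 1 earns at least $1/2+\epsilon/4$ in every state with $\sigma_x=1$.
- **(b)** Condition on all the $y_t$ and on the signs other than $\sigma_{y_0}$. The two laws of $(z_t)_{-n\le t\le0}$ under $\sigma_{y_0}=\pm1$ have expected total variation distance at most $1/2$.

Let $p_\sigma$ be the fraction of positive signs. When (a) holds, choosing action 1 exactly in the states with $\sigma_x=1$ guarantees $\alpha[\frac12+\frac\epsilon4(p_\sigma-\frac1{20})]$ against every CAA adversary. The learner earns $\alpha[\frac12+\frac\epsilon4E_\sigma(A_1\sigma_{y_0})]$. Its shortfall is therefore at least $\alpha\epsilon/4$ times

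$$p_\sigma-\tfrac1{20}-E_\sigma(A_1\sigma_{y_0}).$$

For uniform $\sigma$, property (b) gives $E(A_1\sigma_{y_0})\le1/4$. The displayed quantity thus has mean at least $1/5$, and it never exceeds 2. So it is at least $0.18$ for some $\sigma$ satisfying (a). Hence $\mathfrak R_n\ge\alpha\epsilon/25$.

### C.2 Proof of Theorem 3

Let $z\in\{\pm1\}$, $\varrho=2\delta=1/10$ and $\epsilon=\sqrt{K/(20n)}$. Take $K$ to be the largest power of two with $\epsilon\sqrt{2K\log(200K)}\le\varrho/2$. Then $K\asymp\sqrt{n/\log n}$ and $\epsilon\asymp(n\log n)^{-1/4}$. Set

$$r(x,a,w)=\tfrac12+\tfrac a4\big(z\chi_x(y)+\varrho\big),\qquad E_{\psi_x}[z\mid y]=(\epsilon\sigma_x-\varrho)\chi_x(y).$$

Under the center $\mu_\sigma$, let $y$ be uniform and let

$$E[z\mid y]=m_\sigma(y):=\epsilon\sum_x\sigma_x\chi_x(y).$$

By Hoeffding's inequality and a union bound, $\|m_\sigma\|_\infty\le\varrho/2$ for at least 99% of the $\sigma$. For these, transporting only the bit $z$ moves $\mu_\sigma$ to $\psi_x$ at cost

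$$\tfrac12E_y\big|\varrho-\epsilon\sigma_x+m_\sigma(y)\chi_x(y)\big|=\varrho/2=\delta.$$

The equality holds because the expression inside the absolute value is nonnegative and $E_y[m_\sigma\chi_x]=\epsilon\sigma_x$. So the adversary erases the other $K-1$ signs at no extra cost.

Every nontrivial move costs at least 1. Hence any $\psi$ in the ball is within total variation $\delta$ of $\mu_\sigma$, and $\psi(z\chi_x)\ge\epsilon\sigma_x-\varrho$. This proves (a).

The sign $\sigma_{y_0}$ affects only the times $t\in[-n,0]$ with $y_{t-1}=y_0$. Their expected number is $(n+1)/K$, and each contributes at most $5\epsilon^2$ to the relative entropy. Pinsker's and Jensen's inequalities bound the expected total variation by $\sqrt{5n\epsilon^2/K}=1/2$. This proves (b). ∎

### C.3 Proof of Theorem 4

Let $z\in\mathbb Y\cup\{\varnothing\}$ and $\epsilon=K/(4n)$, and set

$$r(x,a,w)=\tfrac12+\tfrac a2\big(\epsilon/2-\mathbf 1\{z=x\}\big).$$

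Under $\psi_x$, let $z=x$ with probability $\epsilon$ if $\sigma_x=-1$, and let $z=\varnothing$ otherwise. Under $\mu_\sigma$, let $y$ be uniform and $z$ independent of it, with mass $b/K$ on each $x$ with $\sigma_x=-1$ and the remaining mass on $\varnothing$. Then

$$\mu_\sigma\big((d\psi_x/d\mu_\sigma)^k\big)\le(1-b)^{1-k}+(K\epsilon^q/b)^{k-1}.$$

Choose $b=b(k)>0$ with $(1-b)^{1-k}+b^{k-1}\le1+k(k-1)\delta$. Take $K$ to be the largest power of two with $K\epsilon^q\le b^2$. Every $\psi_x$ then lies in the ball, and $K\asymp n^{q/(q+1)}$ and $\epsilon\asymp n^{-1/(q+1)}$.

By (B.1), every law in the ball is within total variation $\sqrt{k\delta}=1/20$ of $\mu_\sigma$. By absolute continuity, it gives no mass to $\{z=x\}$ when $\sigma_x=1$. This proves (a). The expected total variation in (b) is at most $\epsilon(n+1)/K\le1/2$. ∎

### C.4 Proof of Theorem 5

Let $K=2^d$, $\mathbb A=\mathbb Y$ and $z\in\{\pm1\}$. The first action moves the system to the state $x=A_0$. There it earns $(1+z\chi_x(y))/2$ and is absorbed. All other rewards are zero. Densities below are relative to the uniform law.

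For $\theta\in\mathbb Y$, the center $\mu_\theta$ has density $1+\epsilon z\chi_\theta$. The adversary uses density $1-\frac12z\chi_x$ in each state $x\ne\theta$, the law $\mu_\theta$ in state $\theta$, and the uniform law in the initial and absorbing states. It is stationary, Markov and CAU. For $x\ne\theta$, the signs $z\chi_x$ and $z\chi_\theta$ are independent under the uniform law.

We choose $\epsilon,\delta,g>0$, independent of $d$, so that these laws lie in the ball and every $\psi$ in the ball satisfies

$$\psi(z\chi_\theta)\ge-\tfrac12+g.\tag{C.1}$$

For Wasserstein balls, take $\epsilon=\delta=g=1/4$. Transporting only $z$ costs $\frac12E|\frac12\chi_x+\frac14\chi_\theta|=1/4$ for a state $x\ne\theta$, and $1/8$ for the uniform law. As in C.2, $\psi(z\chi_\theta)\ge\epsilon-2\delta$, which is (C.1).

For divergence balls, let

$$F(t,s)=\tfrac12\big[(1+t)^k(1+s)^{1-k}+(1-t)^k(1-s)^{1-k}\big].$$

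Define $\delta$ by $1+k(k-1)\delta=F(-\frac12,0)F(0,\epsilon)$. By independence of the two signs, the adversary's laws lie in the ball. We have $F(0,\epsilon)=1+O(\epsilon^2)$ and $\partial_sF(-\frac12,0)>0$. Hence $F(-\frac12,\epsilon)>1+k(k-1)\delta$ for a sufficiently small $\epsilon=\epsilon(k)$. Data processing gives $F(\psi(z\chi_\theta),\epsilon)\le1+k(k-1)\delta$ throughout the ball. Since $F(\cdot,\epsilon)$ is continuous and convex with its minimum at $\epsilon$, (C.1) follows.

Choosing $A_0=\theta$ shows that the CAA value is at least $\alpha(1/4+g/2)$. Every other first action earns $\alpha/4$ against this adversary.

Draw $\theta$ uniformly. Until the learner queries the state $\theta$, its observations have a law that does not depend on $\theta$. It therefore queries or finally selects $\theta$ with probability at most $(n+1)/2^d$. If $n+1\le g2^d/4$, its shortfall averaged over $\theta$ is at least $\alpha g/4$. ∎
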